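# Mutual Intention Recognition Generically Fails to Converge in a Class of Smooth Games with Strategic Complements

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who read each other's intentions revise whole strategy functions rather than single actions. Fujimoto and Kaneko formulated this process as a functional dynamics and analyzed it under the assumption that it reaches a pair of fixed-point functions.

We examine this assumption for two-player games on compact intervals, with the dynamics started from the best responses. Payoffs are strictly concave in the own action, strictly monotone in the other's action, and single-crossing. When actions are strategic complements, spillovers are positive, and the extreme actions are unattractive, we prove that the strategy functions of a Baire-generic $C^\infty$ game converge to no limit, continuous or discontinuous. One residual set of games serves for all degrees of recognition in $(0,1)$ and all tie-breaking rules. For the other sign patterns, including quantity competition, a generic game has no limit that is differentiable, with nonzero slopes whose product is less than one in modulus, at an interior crossing point.

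We also locate the smoothness at which convergence is restored. Suppose that the $j$th derivatives of the payoffs may grow like $\exp(j^\gamma)$. For $\gamma>2$, the non-convergence results remain generic. For $1<\gamma<2$, every game in the class with interior, contracting best responses converges when recognition is weak enough.

## I. Introduction

An intelligent player forms an image of the other and acts on it. The other does the same, so each image has to be revised in turn. Whether this regress comes to rest is a basic question for any theory of mutual recognition. For single actions, it is the question of whether iterated best responses converge, as in models of cognitive levels [1]. Games with strategic complements are among the best-behaved cases [2].

Fujimoto and Kaneko [3] posed the question for intentions. An intention is a function from the other's action to one's own, and each player optimizes against a mixture of the other's action and the other's function. They assumed that fixed-point functions exist, expanded them linearly around their crossing point, and confirmed convergence numerically in two examples. Their equilibria between Nash and Stackelberg, and their dynamics of the degree of learning, are built on these limits.

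The difficulty is that a player's action depends on the slope of the other's function. Each round therefore loses a derivative. The problem disappears for quadratic games with affine functions, where the related iteration for consistent conjectures [4] is understood through Riccati equations [5]. The same loss occurs in models of time-inconsistent choice. There, differentiable or continuous equilibria can fail to exist [6, 7], step-function equilibria can form a continuum [8], and a smooth equilibrium can be obtained by perturbation when the inconsistency is small [9]. Numerical schemes often deteriorate as they are refined [10]. These results do not determine the long-run behavior of the exact iteration in a typical game. In particular, they leave open the possibility that it settles on step functions.

Here we show that, in an open class of games with strategic complements, the functional dynamics generically does not settle on anything. The proof has three steps. First, near a limit there would be a region in which neither player ever makes a naive best response. Second, a staircase in such a region loses a step every two rounds, so it cannot have finitely many steps. Third, for a dense set of polynomial games, no smooth nonconstant piece survives there, so only finite staircases remain. We do not assume that the strategy functions stay continuous.

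Section II defines the dynamics and Section III states the results. Sections IV–VI prove non-convergence. The derivative estimates and the proof of convergence are in the Supplementary Material.

## II. Functional dynamics of strategies

Player $i\in\{1,2\}$ chooses an action in a compact interval $X_i$, and $-i$ denotes the other player. We write the payoff as $u_i(x,w)$, with the own action $x$ first. The degree of recognition is $\epsilon_i\in(0,1)$. When one player is under discussion, $U$ and $\epsilon$ denote that player's payoff and degree.

Suppose that the other's strategy function is $g$ and the other's action is $y$. A maximizer of

$$\Pi(x;y)=U\bigl(x,\ \epsilon g(x)+(1-\epsilon)y\bigr)\tag{1}$$

is called a *reply to $g$ at $y$*. For $\epsilon=0$, it is the best response $B_i(y)$. An *orbit* of the functional dynamics [3] is a sequence of functions $f_i^t:X_{-i}\to X_i$ such that

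$$f_i^0=B_i,\qquad f_i^{t+1}(y)\text{ is a reply to }f_{-i}^t\text{ at }y\text{ for every }y.\tag{2}$$

Let $\mathcal G$ be the set of $C^2$ games in which each payoff satisfies the following conditions.

**(A1)** $U_{xx}<0$ and $U_w\neq0$ everywhere.

**(A2)** Put $S=U_{xw}-U_{ww}U_x/U_w$. There is a sign $\sigma$ such that $\sigma S>0$ everywhere, and
$$\sigma\,[U_w(x',w')-U_w(x,w)]>0\quad\text{whenever }x<x'\text{ and }U(x,w)=U(x',w').$$

Condition (A2) is a Spence–Mirrlees single-crossing condition [11], since $S$ is the derivative of $U_w$ along an indifference curve. If $U_{ww}=0$, it says only that $U_{xw}\ne0$.

Let $\mathcal G_+\subset\mathcal G$ consist of the games in which both payoffs also satisfy the next condition.

**(A3)** $\sigma=+1$ and $U_w>0$. Moreover, $U_x(\min X_i,w)>0$ for all $w$, and $\max_wU(\max X_i,w)<\max_x\min_wU(x,w)$.

Thus actions are complements, spillovers are positive, and the two extreme actions are unattractive.

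Both classes are open in $C^2$. Only the second part of (A2) needs an argument. Suppose that it fails, at convergent pairs of points, along a sequence of games tending to a game in $\mathcal G$. The two limit points must coincide. The chords then have slopes tending to $-U_x/U_w$, so the bracket divided by $x'-x$ tends to $S$. This contradicts $\sigma S>0$.

**Lemma 1.** *Let $u\in\mathcal G$, let $0\le\epsilon<1$, and let $g$ be any function. If $x$ is a reply at $y$ and $x'$ is a reply at $y'>y$, then $\sigma(x'-x)\ge0$.*

*Proof.* Fix actions $a<b$ and put $D(y)=\Pi(b;y)-\Pi(a;y)$. By (A2), $\sigma D'>0$ at every zero of $D$. Hence $\sigma D(y)\ge0$ implies $\sigma D(y')>0$ for $y'>y$. This excludes replies in the wrong order. ∎

All strategy functions are therefore monotone, though they may jump. Orbits exist, because breaking every tie in favor of the other player makes Eq. (1) upper semicontinuous in each round. Our results cover every orbit.

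An orbit *converges* if $f_1^t$ and $f_2^t$ converge in $L^1$. Pointwise convergence implies this. We always represent the limits by monotone functions. We shall use the elementary fact that if monotone functions $g^n$ tend to $g$ in $L^1$, then $g^n(x_n)\to g(x)$ whenever $x_n$ tends to an interior continuity point $x$ of $g$.

### Example 1: price competition game

Let $U=x(1-x+bw)$ with $0<b<1$, and let $X_1=X_2=[1/4,\,1/(1-b)]$. Then $U_w=bx>0$, $U_{ww}=0$ and $S=b$. The highest price earns at most zero, whereas the price $1/2$ always earns a profit. This game belongs to $\mathcal G_+$. Its best responses are interior and have slope $b/2$.

### Example 2: duopoly and resource competition games

The duopoly game of [3], $U=x(p-c_i-x-w)$, belongs to $\mathcal G$ on any rectangle where the outputs and the price are positive. In the resource competition game of [3] with unequal abilities, $S=U_{xw}\neq0$ at the Nash equilibrium. By the chord argument above, this game belongs to $\mathcal G$ on a small rectangle around that point.

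## III. Convergence and non-convergence

A *crossing* of $(f_1,f_2)$ is a point $p$ with $p_i=f_i(p_{-i})$ for both $i$. We use two further terms for an interior crossing.

- It is *stable* if there are arbitrarily small compact intervals $J_i$ around $p_i$ such that $f_i$ maps a neighborhood of $J_{-i}$ into the interior of $J_i$.
- It is *strategic* if $\partial_xu_i(p_i,p_{-i})\ne0$ for both players, so that neither makes a naive best response.

To measure smoothness beyond $C^\infty$, we put, for $\gamma>1$,

$$\mu_j=\exp(j^\gamma-j),\qquad \|u\|_\gamma=\max_i\ \sup_\alpha\frac{\sup|\partial^\alpha u_i|}{\alpha!\,\mu_{|\alpha|}}.\tag{3}$$

This norm is finite for every analytic or Gevrey game. Let $E_\gamma$ be the completion of the polynomial games in this norm. Recall that a set is *residual* if it contains a countable intersection of open dense sets.

**Theorem 1.** *Let $\mathcal X$ be the space of $C^r$ games with $3\le r\le\infty$, or $E_\gamma$ with $\gamma>2$. There is a residual subset $\mathcal R$ of $\mathcal G\cap\mathcal X$ such that the following hold for every $u\in\mathcal R$, every $(\epsilon_1,\epsilon_2)\in(0,1)^2$, and every orbit.*

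*(a) The orbit does not converge to a pair with a stable, strategic crossing. In particular, it does not converge to a pair that is differentiable at an interior crossing with slopes $0<|a_1a_2|<1$.*

*(b) If $u\in\mathcal G_+$, the orbit does not converge.*

Part (a) excludes the nondegenerate attracting equilibria to which the linear expansion of [3] would apply. Part (b) also excludes kinked and discontinuous limits.

**Theorem 2.** *Let $1<\gamma<2$, and let $u\in\mathcal G$ satisfy $\|u\|_\gamma<\infty$. Suppose that the best responses take interior values and that $\max|B_1'|\cdot\max|B_2'|<1$. Then there is $\epsilon_0>0$ such that every game $\tilde u$ with $\|\tilde u-u\|_\gamma<\epsilon_0$ has a unique orbit whenever $\epsilon_1,\epsilon_2<\epsilon_0$. This orbit converges geometrically in every $C^k$ norm. Its limit has a unique crossing, which is interior and has slopes $0<|a_1a_2|<1$.*

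Theorem 2 applies to Example 1. Hence both parts of Theorem 1 are false in $E_\gamma$ for $1<\gamma<2$, and the exponent $2$ is sharp.

A heuristic explains this exponent. In one round, a ripple of frequency $\omega$ is amplified by a factor of order $\epsilon\omega$, and its frequency falls by a constant factor. The total amplification is about $\exp(c\log^2\omega)$. Fourier coefficients decaying at the reciprocal rate correspond to derivatives growing like $\exp(c'j^2)$. The proofs do not rely on this heuristic.

## IV. Trapped orbits

Equation (2) splits into two independent sequences. We need only the *alternating orbit*

$$g_t=f_2^t\quad(t\text{ even}),\qquad g_t=f_1^t\quad(t\text{ odd}),$$

in which $g_0=B_2$ and $g_t$ replies to $g_{t-1}$.

Let $T\ge2$ be even and let $0<\eta<1/2$. We call an alternating orbit *$(T,\eta)$-trapped* if $\epsilon_1,\epsilon_2\in[\eta,1-\eta]$ and there is a compact interval $J\subset X_1$ with the following property. For every even $t\ge T$ and every $y\in J$, the actions

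$$x=g_t(y),\qquad z=g_{t-1}(x),\qquad q=g_{t-2}(z)$$

satisfy $x\in\operatorname{int}X_2$, $z\in\operatorname{int}J$, and

$$\bigl|\partial_xu_2\bigl(x,\epsilon_2z+(1-\epsilon_2)y\bigr)\bigr|\ge\eta,\qquad \bigl|\partial_xu_1\bigl(z,\epsilon_1q+(1-\epsilon_1)x\bigr)\bigr|\ge\eta.\tag{4}$$

First, we show that finite staircases cannot persist in a trap.

**Lemma 2.** *In a $(T,\eta)$-trapped orbit of a game in $\mathcal G$, the set $g_n(J)$ is infinite for every even $n\ge T$.*

*Proof.* Consider a player replying to a monotone function $g$. Let $d\in\{\pm1\}$ be a direction of $x$ in which $g(x)$ changes weakly in this player's favor.

Let $x$ be an interior reply at which $U_x\ne0$. Then $dU_x<0$, since otherwise a small move in direction $d$ would raise the payoff. Moreover, $g(\tilde x)\neq g(x)$ for every $\tilde x$ on the side $-d$ of $x$. Otherwise $g$ would be constant between the two points, and a small move in direction $-d$ would raise the payoff.

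Consequently, $g$ is injective on any set $D$ of such replies. Also, $g(\tilde x)\notin g(D)$ if $\tilde x$ lies on the side $-d$ of every point of $D$.

For even $t\ge T$, apply this first to $D=g_t(J)$. Then apply it to $D=g_{t-1}(g_t(J))\subset\operatorname{int}J$, taking for $\tilde x$ the appropriate endpoint of $J$. We find that $g_{t-2}\circ g_{t-1}$ maps $g_t(J)$ injectively onto a proper subset of $g_{t-2}(J)$. If $g_n(J)$ were finite, the cardinalities of $g_n(J),g_{n+2}(J),\dots$ would form a strictly decreasing sequence of positive integers. ∎

Second, a small change in the cost of one's own action removes all smooth nonconstant pieces.

**Lemma 3.** *Let $\gamma>2$, let $P\in\mathcal G$ be a polynomial game, and fix $T$ and $\eta$. For every sufficiently small $\rho>0$, there are a polynomial $\varphi$ with $\|\varphi\|_\gamma\le\rho$ and an even $n\ge T$ with the following property. In the game $u_i(x,w)=P_i(x,w)+\varphi(x)$, every $(T,\eta)$-trapped orbit has $g_n(J)$ finite.*

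The proof is in Section S2. Its idea is to read the first-order condition backward in time, so that it gains a derivative in each round. A smooth piece surviving until time $n$ would force $\varphi$ to be smoother than it is.

Polynomial games are dense in each space $\mathcal X$ of Theorem 1, and convergence in $\|\cdot\|_\gamma$ implies convergence in $C^\infty$. The two lemmas therefore give the following.

**Proposition 4.** *For each $T$ and $\eta$, the games that have no $(T,\eta)$-trapped orbit, for any degrees of recognition, are dense in $\mathcal G\cap\mathcal X$.*

## V. From a limit to a trap

Let $u\in\mathcal G$, let $\epsilon=(\epsilon_1,\epsilon_2)$, and let $f=(f_1,f_2)$ be a pair of monotone functions. We call $(u,\epsilon,f)$ *trapping* if there are $\delta,\eta>0$ with the following property. For every even $T\geq2$, any alternating orbit of any $(\tilde u,\tilde\epsilon)$ satisfying

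$$\|\tilde u-u\|_{C^2}\le\delta,\qquad|\tilde\epsilon-\epsilon|\le\delta,\qquad\|g_t-f_{i(t)}\|_{L^1}\le\delta\quad\text{for all }t\ge T-2\tag{5}$$

is $(T,\eta)$-trapped. Here $i(t)$ is the player who owns $g_t$. We take $\delta$ so small that Eq. (5) implies $\tilde u\in\mathcal G$ and $\tilde\epsilon\in(0,1)^2$.

We now show that every limit excluded in Theorem 1 would be trapping.

### A. Stable crossings

**Lemma 5.** *If $f$ has a stable, strategic crossing, then $(u,\epsilon,f)$ is trapping. If $f$ is the limit of an orbit and is differentiable at an interior crossing with $0<|a_1a_2|<1$, then that crossing is stable and strategic.*

*Proof.* Choose $J_1$ and $J_2$ interior and so small that $|\partial_xu_i|\ge2\eta$ on $J_i\times J_{-i}$ for some small $\eta>0$. A monotone function that is $L^1$-close to $f_i$ takes values in $\operatorname{int}J_i$ at some points on both sides of $J_{-i}$. It therefore maps $J_{-i}$ into $\operatorname{int}J_i$. This gives the first claim with $J=J_1$.

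For the second claim, write $a_i=f_i'(p_{-i})$. Small intervals whose half-lengths satisfy $|a_i|r_{-i}<r_i$ show stability. Passing to the limit in the optimality of $f_i^t(p_{-i})$ gives

$$u_i(p_i,p_{-i})\ge u_i\bigl(x,\epsilon_if_{-i}(x)+(1-\epsilon_i)p_{-i}\bigr)$$

at every interior continuity point $x$ of $f_{-i}$. These points are dense. Hence $\partial_xu_i=-\epsilon_ia_{-i}\,\partial_wu_i\ne0$ at the crossing. ∎

### B. Arbitrary limits under strategic complements

In this subsection, $u\in\mathcal G_+$ is $C^3$ and has an orbit converging to $f$. We normalize each $f_i$ to be right-continuous, and continuous at the right endpoint. The following closure property holds.

**(C)** Let $(u^n,\epsilon^n)\to(u,\epsilon)$, with the games converging in $C^2$. Let nondecreasing functions $g^n$ tend to $f_{-i}$ in $L^1$. Suppose that $x_n$ is a reply to $g^n$ at $y_n$ in the $n$th game, and that $(x_n,y_n)\to(x,y)$. Then $x$ is interior, $x$ is a reply to $f_{-i}$ at $y$, and $g^n(x_n)\to f_{-i}(x)$.

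Indeed, (A3) keeps the $x_n$ away from both endpoints. By monotonicity, any limit point $z$ of $g^n(x_n)$ satisfies $z\le f_{-i}(x)$. Optimality gives

$$U\bigl(x,\epsilon_i z+(1-\epsilon_i)y\bigr)\ge U\bigl(x',\epsilon_i f_{-i}(x')+(1-\epsilon_i)y\bigr)$$

at interior continuity points $x'$ of $f_{-i}$, and hence, by the normalization, at all $x'$. Taking $x'=x$ yields $z=f_{-i}(x)$, which proves (C).

By (C), $f_i(y)$ is an interior reply to $f_{-i}$ at each interior continuity point $y$ of $f_i$. Taking one-sided limits and applying (C) with $g^n=f_{-i}$ extends this to every $y$.

**Lemma 6.** *Every crossing of $f$ is strategic.*

*Proof.* Translate the crossing to the origin. By symmetry, it suffices to rule out $\partial_xu_2(0,0)=0$. Suppose that this holds, so that $B_2(0)=0$. Below, $c$ and $C$ denote positive constants.

We first bound $f_2$ from below. For small $|y|$, put

$$x=f_2(y),\qquad w=\epsilon_2f_1(x)+(1-\epsilon_2)y,\qquad w_0=(1-\epsilon_2)y.$$

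Let $V(w)=\max_{x'}u_2(x',w)$. Comparing the reply $x$ with the action $0$, we get

$$V(w)\ge u_2(x,w)\ge u_2(0,w_0)\ge V(w_0)-Cy^2.$$

Since $V$ increases at a rate bounded below, $w\ge w_0-Cy^2$. Also $x\ge B_2(w)$, because otherwise raising $x$ would pay both directly and through $f_1$. The function $B_2$ is nondecreasing, and it is $C^2$ near $0$. Therefore

$$f_2(y)\ge\psi(y):=ay-Cy^2,\qquad a=(1-\epsilon_2)B_2'(0).$$

Let $\Pi$ be player 1's objective (1) against $f_2$, and let $Q$ be the same objective with $\psi$ in place of $f_2$. Near $x=0$ we have $Q\le\Pi$, with equality at $x=0$. Since $0$ is a reply at $y=0$, it follows that $Q_x(0;0)=0$. For $U=u_1$, this means $\epsilon_1a=-U_x/U_w$ at the origin. Hence $Q_{xy}(0;0)=(1-\epsilon_1)S>0$. Choosing $x$ to be a small fixed positive multiple of $y$ gives

$$\max_x\Pi(x;y)-\Pi(0;y)\ge cy^2\qquad\text{for small }y>0.\tag{6}$$

On the other hand, optimality at the crossing gives $u_i(x,\epsilon_if_{-i}(x))\le u_i(0,0)$ for both players. Since $\partial_xu_2(0,0)=0$, we obtain

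$$0\le f_1(x)\le Cx^2,\qquad 0\le f_2(x)\le Cx\qquad\text{for small }x\ge0.$$

Put $\xi=f_1(y)$ and $D(s)=\Pi(\xi;s)-\Pi(0;s)$. Then $D(0)\le0$ and $|D'|\le C(\xi+f_2(\xi))\le Cy^2$, so $D(y)\le Cy^3$. Since $\xi$ is a reply at $y$, this contradicts Eq. (6). ∎

A discontinuous pair need not have a stable crossing, so we construct the trap differently.

**Lemma 7.** *The triple $(u,\epsilon,f)$ is trapping.*

*Proof.* Put $h=f_1\circ f_2$ and $\Delta(y)=h(y)-y$. The function $\Delta$ is right-continuous and jumps only upward. It is positive at $\min X_1$ and negative at $\max X_1$.

For small $\zeta>0$, let $\beta$ be the first point where $\Delta\le-\zeta$. Let $\alpha$ be the last point before $\beta$ where $\Delta\ge\zeta$. Then $|\Delta|<\zeta$ on $(\alpha,\beta)$. We can choose $\alpha<\alpha'<\beta'<\beta$ such that $\Delta>\zeta/2$ on $(\alpha,\alpha']$ and $\Delta<-\zeta/2$ on $[\beta',\beta)$. Put $J_\zeta=[\alpha',\beta']$.

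Consider the quadruples $(y,x,z,q)$ such that

$$y\in J_\zeta,\qquad x\text{ is any reply to }f_1\text{ at }y,\qquad z=f_1(x),\qquad q=f_2(z).\tag{7}$$

Lemma 1 gives $h(y')\le z\le h(y'')$ whenever $y'<y<y''$. It follows that

$$|z-y|\le\zeta,\qquad \alpha'+\zeta/2\le z\le\beta'-\zeta/2,\qquad|f_1(q)-z|\le\zeta.\tag{8}$$

We claim that, for small $\zeta$, neither derivative in Eq. (4) vanishes on any such quadruple. Otherwise, take a convergent sequence of offending quadruples with $\zeta\to0$. Apply (C) to each of the three replies $x$, $z$ and $q$. Together with Eq. (8), this shows that the limit satisfies

$$y=z=f_1(x)=f_1(q),\qquad q=f_2(z),$$

and that $x$ is a reply at $y$. Thus $(z,q)$ is a crossing. Both $x$ and $q$ are replies at $y$, and $f_1$ is constant between them, so strict concavity gives $x=q$. The two derivatives therefore tend to the marginal payoffs at a crossing. One of these would vanish, contrary to Lemma 6.

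Fix such a $\zeta$ and put $J=J_\zeta$. Suppose that the trapping property fails with this $J$ for $\delta=\eta=1/n$ and all large $n$. We obtain games, strategy functions and quadruples violating the conditions of Section IV. By (C), applied twice, a subsequence of these quadruples converges to one of the form (7). In that limit, $x$ is interior, $z\in\operatorname{int}J$, and both derivatives are nonzero. The conditions thus hold for large $n$ in the subsequence, a contradiction. ∎

## VI. Generic non-convergence

It remains to pass from a dense set of games to a residual one.

**Lemma 8.** *Let $u^n\to u\in\mathcal G$ in $C^2$ and $\epsilon^n\to\epsilon\in(0,1)^2$. Let $(g^n_t)_t$ be an alternating orbit of $(u^n,\epsilon^n)$. Along a subsequence, $g_t^n\to g_t$ in $L^1$ for every $t$, where $(g_t)_t$ is an alternating orbit of $(u,\epsilon)$.*

*Proof.* Choose a subsequence along which the closure of the graph of $g^n_t$ has a Hausdorff limit $\Gamma_t$ for each $t$. The set $\Gamma_t$ is monotone and projects onto the whole domain. Its fibers are therefore single points outside a countable set. Let $g_t(x)$ be the point of the fiber over $x$ that the player moving at time $t+1$ prefers. Then $g_t^n\to g_t$ almost everywhere, and $g_0=B_2$.

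Let $(y,x)\in\Gamma_{t+1}$. Passing to the limit in the optimality inequalities gives a point $(x,z)\in\Gamma_t$ that maximizes $U(x',\epsilon z'+(1-\epsilon)y)$ over $(x',z')\in\Gamma_t$. Hence $z=g_t(x)$, and $x$ is a reply to $g_t$ at $y$. This applies in particular to $x=g_{t+1}(y)$. ∎

*Proof of Theorem 1.* The triples $(u,\epsilon,f)$ form a separable metric space under the maximum of the $C^2$, Euclidean and $L^1$ distances. Each trapping triple is the center of an open ball of its own radius $\delta$. By the Lindelöf property, countably many of these balls cover all trapping triples.

For each of these balls and each even $T\ge2$, let $\mathcal K$ be the set of games $\tilde u\in\mathcal X$ for which some $\tilde\epsilon$ and some alternating orbit satisfy Eq. (5). By Lemma 8, $\mathcal K$ is closed. Every game in $\mathcal K$ has a $(T,\eta)$-trapped orbit, with $\eta$ depending only on the ball. By Proposition 4, $\mathcal K$ has empty interior. The complement $\mathcal R$ of these countably many sets in $\mathcal G\cap\mathcal X$ is therefore residual.

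Suppose that an orbit of $(u,\epsilon)$ has a limit $f$ of the kind excluded in (a) or (b). By Lemma 5 or Lemma 7, the triple $(u,\epsilon,f)$ is trapping, so it lies in one of the chosen open balls. The alternating orbit then satisfies Eq. (5) for that ball and some $T$. Thus $u\notin\mathcal R$. ∎

## VII. Summary and discussion

We have studied whether mutual recognition of intentions, started from best responses, comes to rest. In a generic smooth game of the class $\mathcal G_+$, it does not, however weak the recognition is. This holds even near the price competition game, where the Nash equilibrium is unique and iterated best responses contract to it. Near that same game, weak recognition does converge under perturbations whose derivatives grow like $\exp(j^\gamma)$ with $1<\gamma<2$.

The simulations in [3] use analytic payoffs, so they do not conflict with Theorem 1. The theorem does show that, within $\mathcal G_+$, convergence cannot be inferred from approximate knowledge of finitely many derivatives of the payoffs.

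Several questions remain. Genericity here is topological, and the proof does not exhibit a particular non-convergent game. The theorem concerns the strategy functions and does not decide whether their crossing points converge. Outside $\mathcal G_+$, limits without a stable, strategic crossing are not excluded. The borderline case $\gamma=2$ is also open.

# Supplementary Material

## S1. Estimates for compositions

The estimates in this section are standard in the theory of Denjoy–Carleman classes [12]. The sequence $\mu_j$ is log-convex and nondecreasing, with $\mu_0=\mu_1=1$. Hence $\mu_a\mu_b\le\mu_c\mu_{a+b-c}$ for $c\le\min(a,b)$. In particular,

$$\mu_a\mu_b\le\mu_{a+b},\qquad\mu_{a+1}\mu_{b+1}\le\mu_{a+b+1}.\tag{S1}$$

For positive integers $j_1+\dots+j_l=j$, we also have

$$\mu_l\prod_r\mu_{j_r}\le\mu_j,\qquad\text{and}\qquad\mu_{l+1}\prod_r\mu_{j_r}\le\mu_2\mu_j\quad\text{if }l<j.\tag{S2}$$

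The first inequality follows by using $c=1$ repeatedly. For the second, some $j_r$ is at least $2$. Use $c=2$ once for that factor, and then $c=1$.

Write $[F]_l=\sum_{|\alpha|=l}\sup|\partial^\alpha F|/\alpha!$. Substitution of Taylor series gives

$$[F(G_1,G_2)]_j\le\sum_{l=1}^j[F]_l\sum_{j_1+\dots+j_l=j}\ \prod_{r=1}^l\max_{k}[G_k]_{j_r},\tag{S3}$$

and likewise for a single inner function. The suprema for $F$ need only be taken over the image of $(G_1,G_2)$. The double sum has $2^{j-1}$ terms.

Let $\nu_l$ be either $\mu_l$ or $\mu_{l+1}$. By Eqs. (S1) and (S3), bounds of the form $[G]_l\le C^{l+1}\nu_l$ are preserved, with a new $C$, under products. They are also preserved under reciprocals wherever $|G|$ is bounded below.

## S2. Proof of Lemma 3

Take $\rho$ so small that all games within $\|\cdot\|_\gamma$-distance $\rho$ of $P$ lie in $\mathcal G$, with $|U_w|$ and $|S|$ uniformly bounded below. We measure $\varphi$ on a compact interval containing $X_1\cup X_2$.

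For now, let $\varphi$ be any polynomial with $\|\varphi\|_\gamma\le\rho$. Suppose that a $(T,\eta)$-trapped orbit has $g_n(J)$ infinite for some even $n>T$. All constants below depend only on $P,T,\eta,\gamma$ and $\rho$. They do not depend on $\varphi$, $n$, the degrees of recognition, or the orbit.

**Step 1: a chain of smooth pieces.** We use three facts from [13]:

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
- A countable semialgebraic set is finite.
- A semialgebraic function of one variable is analytic outside a finite set.

The function $g_0$ is semialgebraic. If $g_{t-1}$ is semialgebraic, so is the correspondence of replies to it. By Lemma 1, the reply is unique outside a countable set of $y$, and hence outside a finite set. Thus every $g_t$ is semialgebraic, whatever the tie-breaking.

Since $g_n(J)$ is infinite, $g_n$ is an analytic diffeomorphism on some open subinterval of $J$. On a subinterval of its image, $g_{n-1}$ is either constant or an analytic diffeomorphism. Continue downward, shrinking the earlier intervals as necessary. We obtain an index $m\ge0$ and open intervals $I_t$, with $I_n\subset J$, such that

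$$g_t:I_t\to I_{t-1}\ \text{ is an analytic diffeomorphism for }m\le t\le n,$$

and either $m=0$ or $g_{m-1}$ is constant on $I_{m-1}$. Let $Y_t:I_{t-1}\to I_t$ be the inverse of $g_t$.

Let $U$ and $\epsilon$ belong to the player moving at time $t$, and put $H_t=-U_x/(\epsilon U_w)$. For $m<t\le n$, the first-order condition is

$$g_{t-1}'(x)=H_t\bigl(x,\ \epsilon g_{t-1}(x)+(1-\epsilon)Y_t(x)\bigr),\qquad x\in I_{t-1}.\tag{S4}$$

At time $m$, it is

$$U_x\bigl(x,\ c+\theta Y_m(x)\bigr)=0,\qquad x\in I_{m-1},\tag{S5}$$

with constants $c$ and $\theta\in\{1,1-\epsilon\}$. The trap keeps the chain in $J$ at even times $t\ge T$. By Eq. (4), $|U_x|\ge\eta$ along the chain at all times $t\ge T-1$. Therefore $m\le T-2$.

**Step 2: bounds on the slopes.** We show that, for some $K\geq1$,

$$1/K\le|Y_t'|\le K\qquad(m\le t<n).\tag{S6}$$

Since $H_t$ is bounded, Eq. (S4) bounds $|g_t'|$ above for all these $t$. For $t\ge T-2$, Eqs. (4) and (S4) also bound $|g_t'|$ below.

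The remaining times are handled forward from $m$. Derivatives of the payoffs of any fixed order are uniformly bounded. At the points in Eq. (S5), $U_{xw}=S$ is bounded away from zero. Implicit differentiation therefore bounds the derivatives of $Y_m$ up to order $T$.

Suppose that the derivatives of $Y_{t-1}$ are bounded up to order $r\ge2$. Then so are those of its inverse $g_{t-1}$, because $|g_{t-1}'|$ is bounded. Moreover, $\partial_wH_t=-S/(\epsilon U_w)$ is bounded away from zero. Implicit differentiation of Eq. (S4) thus bounds the derivatives of $Y_t$ up to order $r-1$. Fewer than $T$ such steps are needed, and Eq. (S6) follows.

**Step 3: gain of derivatives backward in time.** Put $F_t=1/H_t$. Equation (S4) can be rewritten as

$$Y_{t-1}'=F_t(Y_{t-1},W),\qquad W(z)=\epsilon z+(1-\epsilon)Y_t(Y_{t-1}(z)).\tag{S7}$$

By Eq. (S6), $|U_x|$ is bounded below at the points where $F_t$ is evaluated. The function $F_t$ involves one derivative of the payoff, so Section S1 gives $[F_t]_l\le C^{l+1}\mu_{l+1}$ at those points. We claim that, for some $\Lambda\ge1$,

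$$[Y_t]_j\le K\Lambda^{j-1}\mu_j\qquad(j\ge1,\ \ m\le t\le n-j).\tag{S8}$$

For $j=1$, this is Eq. (S6). Assume it for all orders up to $j$, and let $m<t\le n-j$. By Eq. (S3) and the first inequality in Eq. (S2),

$$[W]_k\le C^k\Lambda^{k-1}\mu_k\qquad(1\le k\le j),$$

where $C$ does not depend on $\Lambda$.

Now apply Eq. (S3) to Eq. (S7). The term with $l=j$ contains only first derivatives of $Y_{t-1}$ and $W$, so it has no factor $\Lambda$. A term with $l<j$ has the factor $\Lambda^{j-l}\le\Lambda^{j-1}$, and the second inequality in Eq. (S2) applies to it. Hence

$$[Y_{t-1}]_{j+1}\le[Y_{t-1}']_j\le C_1^j\bigl(\mu_{j+1}+\Lambda^{j-1}\mu_j\bigr),\tag{S9}$$

where $C_1\geq1$ does not depend on $\Lambda$ or $j$. Since $\gamma>2$, the ratio $\mu_{j+1}/\mu_j\ge\exp(\gamma j^{\gamma-1}-1)$ grows faster than any exponential. We may therefore choose

$$\Lambda\ge2C_1,\qquad\Lambda\ge2\sup_jC_1^j\mu_j/\mu_{j+1}.$$

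The right side of Eq. (S9) is then at most $\Lambda^j\mu_{j+1}$. This proves Eq. (S8).

Equation (S5) says that $\varphi'(x)=-\partial_xP_i(x,c+\theta Y_m(x))$ for the player $i$ moving at time $m$. Since $P_i$ is a fixed polynomial, Eqs. (S1), (S3) and (S8) give

$$|\varphi^{(j+1)}(x)|\le C_2^j\,j!\,\mu_j\qquad(x\in I_{m-1},\ \ 1\le j\le n-m).\tag{S10}$$

**Step 4: choice of the perturbation.** As in the category argument for nowhere analytic functions [14], we use a fast sine wave. The sequence $M_j=j!\mu_j$ is log-convex. For a large even $k$, put

$$\omega=\frac{M_{k+2}}{M_{k+1}},\qquad A=\frac\rho2\,M_{k+1}\,\omega^{-k-1},\qquad\varphi_0(x)=A\sin\omega x.$$

Then $A\omega^j\le\rho M_j/2$ for all $j$, with equality for $j=k+1$ and $j=k+2$. In particular, $\|\varphi_0\|_\gamma\le\rho/2$.

By Cauchy's estimates and $\mu_j\ge1$, the Taylor polynomials of $\varphi_0$ converge to it in $\|\cdot\|_\gamma$. Let $\varphi$ be one of them with $\|\varphi-\varphi_0\|_\gamma\le\rho/20$. Since $\max(|\sin|,|\cos|)\ge1/\sqrt2$, at every $x$ we have

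$$|\varphi^{(j+1)}(x)|\ge\frac\rho4\,(j+1)!\,\mu_{j+1}\qquad\text{for }j=k\text{ or }j=k+1.\tag{S11}$$

Take $n=T+k$, so that $n-m\ge k+2$. The constant $C_2$ does not depend on $k$. For large $k$, Eqs. (S10) and (S11) are therefore incompatible. With this $\varphi$ and $n$, the set $g_n(J)$ must be finite. ∎

## S3. Proof of Theorem 2

For a radius $R>0$, define

$$|G|_R=\sum_{j\ge1}R^j[G]_j/\mu_j,\qquad N_R(G)=[G]_0+|G|_R.$$

These have three properties.

1. The functions with $N_R(G)<\infty$ form a Banach algebra, by Eq. (S1).
2. If $|G_1|_R+|G_2|_R\le R'$, then $|F(G_1,G_2)|_R\le|F|_{R'}$, and likewise for one inner function. This follows from Eqs. (S2) and (S3).
3. If $R'<R$, then $N_{R'}(\partial F)\le C\,N_R(F)$. This holds because $(\mu_{j+1}/\mu_j)^{1/j}\to1$ for $\gamma<2$.

In addition, $N_R(U)\le C_R\|u\|_\gamma$ for $R<1$.

The best response solves $B'=\Phi(B,y)$ with $\Phi=-U_{xw}/U_{xx}$. By property 3 and Section S1, $[\Phi]_l\le C^{l+1}\mu_l$. Put $b_j=\max([B]_j,[\mathrm{id}]_j)/\mu_j$. Equations (S2) and (S3) give, for $j\geq1$,

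$$(j+1)\,b_{j+1}\le\sum_{l=1}^jC^{l+1}\sum_{j_1+\dots+j_l=j}b_{j_1}\cdots b_{j_l}.$$

We may take $C\ge b_1$. The $b_j$ are then dominated by the Taylor coefficients of the analytic solution of $b'=C/(1-Cb)$ with $b(0)=0$. Thus

$$|B_i|_R=R\max|B_i'|+O(R^2).$$

By the contraction hypothesis, we can choose arbitrarily small $R_1,R_2<1/4$ with $|B_i|_{R_{-i}}<R_i$ for both $i$. We measure functions on $X_i$ by $N_{R_i}$. For small enough radii, $1/U_{xx}(B_i,\mathrm{id})$ also has finite norm.

For $g$ near $B_i$ and $f$ near $B_{-i}$, put $W=\epsilon f\circ g+(1-\epsilon)\,\mathrm{id}$. Player $i$'s first-order condition in the game $\tilde u$ is

$$\Psi(g,f;\epsilon,\tilde u):=\tilde U_x(g,W)+\epsilon\,(f'\circ g)\,\tilde U_w(g,W)=0.$$

In small balls around the best responses, $g$ and $f$ take interior values. They also satisfy $|g|_{R_{-i}}\le R'<R_i$ for a fixed $R'$, and $|W|_{R_{-i}}\le R_{-i}$. By properties 2 and 3, any fixed derivative of $f$ composed with $g$ has bounded norm, and the same holds for derivatives of $\tilde U$ composed with $(g,W)$. Taylor's formula and property 1 now show that $\Psi$ is differentiable in $(g,f)$. Both $\Psi$ and this derivative are continuous in all arguments, including $\epsilon\in[0,1]$ and $\tilde u$.

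At $(B_i,B_{-i};0,u)$, we have $\Psi=0$ and $D_f\Psi=0$. The derivative $D_g\Psi$ is multiplication by $U_{xx}(B_i,\mathrm{id})$, which is invertible. The implicit function theorem gives a solution $g=\mathcal T_i(f;\epsilon,\tilde u)$. For small $\epsilon_0$, the map

$$(f_1,f_2)\mapsto(\mathcal T_1f_2,\ \mathcal T_2f_1)$$

sends a small closed ball around $(B_1,B_2)$ into itself, with Lipschitz constant at most $1/2$. The best responses of $\tilde u$ are the values of this map at $\epsilon_1=\epsilon_2=0$, so they lie in the ball.

Functions in the ball are bounded in $C^2$. The objective (1) therefore has second derivative $\tilde U_{xx}+O(\epsilon_0)<0$, and $(\mathcal T_if)(y)$ is the unique reply. Hence the orbit is unique. By the contraction principle, it converges geometrically in the norms $N_{R_i}$, and so in every $C^k$ norm.

The limit takes interior values and satisfies $R_{-i}\max|f_i'|<R_i$. It therefore has a unique crossing, with $|a_1a_2|<1$. Finally, $B_i'=-S/U_{xx}$ never vanishes, so the slopes $a_i$ are nonzero if the ball is small enough. ∎
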